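# Exact Bregman Projections onto the Permutahedron: $O(n\log d)$ Time or Not at All

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the piecewise analytic, uniformly separable Bregman divergences for which projection onto the permutahedron $\mathcal{PH}(c)$ can be computed exactly. A program may run for any finite time, and may use arithmetic, comparisons, radicals, exponentials, logarithms, and any other function expressible by quadratures. Such a program exists if and only if the inverse mirror map has degree at most four, either as a piecewise polynomial or as a piecewise Laurent polynomial in one exponential. Whenever a program exists, there is one that runs in $O(n\log d)$ time, where $d$ is the number of distinct entries of $c$. If roots of polynomials of degree $D\ge4$ are also available, four becomes $D$. For analytic divergences, the impossibility result holds for each individual permutahedron with $n\ge 2D+4$, including the probability simplex.

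## 1 Introduction

Permuting the entries of a vector $c\in\mathbb R^n$ and taking the convex hull gives the permutahedron $\mathcal{PH}(c)$. Simplices, capped simplices and ranking polytopes all arise in this way, and projecting onto them is a basic step in online learning and sparse optimization. For a strictly convex function $\phi$ with Bregman divergence $\Delta_\phi$, the projection of $z$ is

$$\operatorname*{arg\,min}_{x\in\mathcal{PH}(c)}\ \sum_{i=1}^n\Delta_\phi(x_i,z_i).\tag{1}$$

The `MergeAndPool` algorithm of Lim and Wright (2016) solves (1) exactly in $O(n\log d)$ time when $c$ has $d$ distinct entries and $\phi$ has the *incremental* `PoolV` *property*. This means that the common dual value of a pool $S$ of indices can be found in constant time from $|S|$, $\sum_Sc_i$ and $\sum_Sz_i$. For other divergences they compute approximate solutions. They offer the property as a sufficient condition. We ask how much of it is necessary: *for which $\phi$ can (1) be solved exactly, by any method and in any finite time?*

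The answer depends on $\psi=(\phi')^{-1}$. We say that $\phi$ has degree at most $\delta$ if all pieces of $\psi$ lie in one and the same space

$$\operatorname{span}\{1,t,\dots,t^\delta\}\qquad\text{or}\qquad\operatorname{span}\{e^{k\lambda t}:-p\le k\le\delta-p\},\tag{2}$$

where $k$ and $p$ are integers, $0\le p\le\delta$, and $\lambda\neq0$ is real or purely imaginary.

Our main result (Theorem 6.1) is a dichotomy for piecewise analytic $\psi$. If the degree is at most four, (1) is solvable in $O(n\log d)$ closed-form operations. Otherwise no terminating program built from such operations solves it. Thus exact solvability itself forces pooling to be incremental, with a few more stored sums. Among analytic divergences, the original property of Lim and Wright characterizes those for which arithmetic and comparisons suffice. Table 1 gives examples.

| Divergence or $\phi(u)$ | $\psi(t)$ | Degree | Exact projection |
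|---|---|---|---|
| Euclidean | $t$ | 1 | $O(n\log d)$ (Lim and Wright, 2016) |
| Shifted relative entropy | $e^t-\epsilon$ | 1 | $O(n\log d)$ (Lim and Wright, 2016) |
| Hypentropy (Ghai et al., 2020) | $\beta\sinh t$ | 2 | $O(n\log d)$ |
| $u\arcsin u+\sqrt{1-u^2}$ | $\sin t$ | 2 | $O(n\log d)$ |
| Binary relative entropy | $1/(1+e^{-t})$ | $\infty$ | impossible |
| Log barrier | $-1/t$ | $\infty$ | impossible |
| Entropy joined to a quadratic | $e^t$ for $t\le0$, $1+t$ for $t\ge0$ | $\infty$ | impossible |

Table 1: Exact projection with closed-form operations. Entries without a citation in the last column follow from Theorem 6.1.

Section 2 sets out the model. Section 3 reduces the existence of a program to a question about fields of functions, and Section 4 answers that question for analytic divergences. Section 5 gives the algorithm, and Section 6 completes the classification. The longer proofs are in the appendix.

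**Prior Work.** Exact algorithms for Euclidean and entropic projections appear in Brucker (1984), Suehiro et al. (2012), Krichene et al. (2015) and Blondel et al. (2020). The general methods of Best et al. (2000) and Moondra et al. (2021) are exact given a solver for a univariate equation, so they leave our question open. Peters et al. (2019) give an exact algorithm on the simplex for $\psi(t)=t^2$, and remark that other exponents may not admit one. We know of no earlier classification over a nonparametric class of divergences.

Galois-theoretic impossibility proofs in optimization go back at least to Bajaj (1988). Lemma 3.4 is classical (see Khovanskii, 2014). Lemma 4.2 is in the line of Ritt (1925) and follows the method of Rosenlicht (1969), which Bronstein et al. (2008) applied to the Lambert function. These methods start from a given equation, whereas our $\psi$ is an unknown function. The main new step is Proposition 4.1, which derives a linear differential equation for $\psi$ from the mere existence of a program. Our algorithm is Lim and Wright's, with the breakpoint search of Brucker (1984) in its merge step.

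**Consequences for online learning.** The bandit algorithm of Ailon et al. (2014) projects under binary relative entropy, and Theorem 4.4 shows that this step has no exact closed-form implementation for $n\ge12$. The same holds for every analytic divergence on a bounded interval whose gradient blows up at both ends, since no function in (2) is bounded and strictly increasing on $\mathbb R$.

A piecewise substitute does exist. The choice $\phi''(u)=1/\min(u,1-u)$ gives $\psi(t)=e^t/2$ for $t\le0$ and $\psi(t)=1-e^{-t}/2$ for $t\ge0$, which has degree two. This $\phi''$ is within a factor of two of $1/(u(1-u))$. Its divergence is therefore within a factor of two of binary relative entropy, and has exact $O(n\log d)$ projections.

## 2 Preliminaries

**Permutahedra.** Throughout, $c_1\ge\dots\ge c_n$ and $c$ is not constant. We put $C=\sum_ic_i$. A vector lies in $\mathcal{PH}(c)$ exactly when its entries sum to $C$ and any $k$ of them sum to at most $c_1+\dots+c_k$. The polytope has dimension $n-1$.

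**Bregman Divergences.** Let $\phi$ be strictly convex and continuously differentiable on an open interval $I$, and let $\Delta_\phi(u,v)=\phi(u)-\phi(v)-\phi'(v)(u-v)$. The map $\psi=(\phi')^{-1}$ is defined on $J=\phi'(I)$. We extend $\phi$, $\phi'$ and $\psi$ to endpoints by limits, which may be infinite. The entries of $c$ lie in the closure of $I$, and $z\in I^n$. We write $\theta_i=\phi'(z_i)$.

By convexity, $x\in\mathcal{PH}(c)$ solves (1) if the numbers $y_i=\phi'(x_i)-\theta_i$ are finite and

$$\langle y,x'-x\rangle\ge0\quad\text{for all }x'\in\mathcal{PH}(c).\tag{3}$$

We call the divergence *analytic* if $\psi$ is real analytic on $J$, and *piecewise analytic* if this holds outside a finite set.

**Definition 2.1.** *The degree $\deg\phi$ is the least $\delta$ for which there is a space $V$ of the form (2) such that $J$ splits into finitely many intervals, on each of which $\psi$ agrees with a member of $V$. If there is no such $\delta$, then $\deg\phi=\infty$.*

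**Exact Programs.** Fix an integer $D\ge4$.

**Definition 2.2.** *A $D$-program is a real RAM program that halts on every valid input. It may use real constants, arithmetic, comparisons, the real roots of nonzero polynomials of degree at most $D$, and any finite list of functions expressible by quadratures. Real numbers affect control and addressing only through comparisons and root counts.*

Functions expressible by quadratures are defined in Section 3. They include $\exp$, $\log$, real powers, trigonometric functions and their inverses, and $\operatorname{erf}$. Quartics can be solved with these, so 4-programs are the closed-form programs of the introduction. Constants in running times may depend on $\phi$ and $D$.

## 3 Reduction to Towers of Functions

The *pooling equation* for the pool $[n]$ is

$$\sum_{i=1}^n\psi(\theta_i+\gamma)=C,\qquad x_i=\psi(\theta_i+\gamma).\tag{4}$$

Every program for (1) must produce this $x$ on an open set of inputs.

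**Lemma 3.1.** *If $z$ is close enough to a relative interior point $z^0$ of $\mathcal{PH}(c)$, its projection is given by (4).*

*Proof.* By continuity and strict monotonicity, (4) has a solution $\gamma$ near $0$. Then $x$ is near $z^0$ and has sum $C$, so $x\in\mathcal{PH}(c)$. Since $y$ is a constant vector, (3) holds. ∎

Write $\partial_i=\partial/\partial z_i$. The fields below consist of quotients of complex-valued analytic functions on a ball, or of germs of such functions.

**Definition 3.2.** *A $D$-tower is a chain $K_0=\mathbb C(z_1,\dots,z_n)$, $K_j=K_{j-1}(\eta_j)$ for $1\le j\le\ell$, in which each analytic function $\eta_j$ is of one of three types:*

1. *$\eta_j$ is algebraic of degree at most $D$ over $K_{j-1}$;*
2. *$\partial_i\eta_j\in K_{j-1}$ for all $i$;*
3. *$\eta_j$ has no zeros and $\partial_i\eta_j/\eta_j\in K_{j-1}$ for all $i$.*

Each $K_j$ is closed under the $\partial_i$. A function *lies in* the tower if it belongs to $K_\ell$. A real analytic function on an open interval is *expressible by quadratures* if every subinterval contains one on which it lies in a one-variable tower with steps of types 2 and 3 only.

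**Lemma 3.3.** *Every nonempty open set of valid inputs to a $D$-program contains a ball on which the outputs are analytic and lie in a $D$-tower.*

**Lemma 3.4.** *Let $K\supseteq\mathbb C(z)$ be closed under the $\partial_i$. Suppose that $\xi$ lies in a $D$-tower and is a root of a polynomial of degree $m$ over $K$ with Galois group $\mathfrak S_m$. Then $m\le D$.*

These are proved in Appendices A.1 and A.2. A first consequence is that a program reveals $\phi'$.

**Lemma 3.5.** *Suppose that the divergence is analytic and a $D$-program solves (1) for a fixed $c$. Then $\theta_n$ lies in a $D$-tower on some ball, and $\psi,\psi',\psi'',\dots$ are algebraically dependent over $\mathbb C$.*

*Proof.* Choose $z^0$ in Lemma 3.1 with all $\psi'(\theta^0_i)\ne0$, and apply Lemma 3.3 near $z^0$. Put $v_i=\psi'(\theta_i+\gamma)$. Differentiating (4) gives
$$\partial_ix_j=-\frac{v_iv_j\,\phi''(z_i)}{\sum_kv_k}\qquad(i\ne j).$$
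So the tower contains $\partial_nx_1/\partial_1x_n=\phi''(z_n)/\phi''(z_1)$, and also its logarithmic derivative $\phi'''(z_n)/\phi''(z_n)$. Adjoin $\phi''(z_n)$ by a step of type 3, and $\theta_n$ by a step of type 2. The resulting field has finite transcendence degree and contains $\psi^{(k)}(\theta_n)=(\phi''(z_n)^{-1}\partial_n)^kz_n$ for every $k$. ∎

## 4 Exact Pooling and Bregman Divergences

The next result is the core of the classification.

**Proposition 4.1.** *Suppose that the divergence is analytic, $n\ge2D+4$, and a $D$-program solves (1) for a fixed $c$. Then $\psi',\dots,\psi^{(D+2)}$ are linearly dependent.*

It follows that the translates of $\psi$ span a finite-dimensional space. The pooling equation of any set is then described by a bounded number of sums over that set, so pooling is incremental.

The proof is in Appendix A.3. If the derivatives were independent, some complex solutions of the differential equation from Lemma 3.5 would give a pooling equation with a root of multiplicity $D+1$. Near this root the Galois group is $\mathfrak S_{D+1}$. We do not need to reach these solutions by analytic continuation from real inputs: an automorphism of $\mathbb C$ carries the program's tower there, contradicting Lemma 3.4.

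Proposition 4.1 leaves the *exponential polynomials* $\sum_\mu P_\mu(t)e^{\mu t}$. Two further lemmas, proved in Appendices A.4 and A.5, deal with these.

**Lemma 4.2.** *Let $f$ be an exponential polynomial, and let $\theta$ be an analytic function of $z_n$ with $f(\theta)=z_n$. If $\theta$ lies in a $D$-tower, then $f$ is a polynomial in $t$ or a Laurent polynomial in a single $e^{\lambda t}$.*

For real $f$ the frequencies are closed under conjugation. A generator $\lambda$ of their group therefore satisfies $\bar\lambda=\pm\lambda$, as (2) requires.

**Lemma 4.3.** *Let $f_1,\dots,f_n$ be nonconstant and let $w_1,\dots,w_n$ be indeterminates. Consider either of two settings.*

- **(P)** *The $f_i$ are polynomials of maximum degree $\delta$, and $G(T)=\sum_if_i(w_i+T)-C$ has degree $\delta$. Put $r(f)=\deg f$.*
- **(L)** *The $f_i$ are Laurent polynomials whose exponents together have greatest common divisor one, and $G(T)=\sum_if_i(w_iT)-C$ has nonzero constant term. Let $\delta$ be the difference between the extreme exponents of $G$, and $r(f)$ the number of nonconstant monomials of $f$.*

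*If each $f$ in the list occurs at least $2r(f)$ times, then $G$ has Galois group $\mathfrak S_\delta$ over $\mathbb C(w)$.*

Equation (4) takes the form $G(s)=0$ on substituting
$$(w_i,s)=(\theta_i,\gamma)\ \text{ in (P)},\qquad(w_i,s)=(e^{\lambda\theta_i},e^{\lambda\gamma})\ \text{ in (L)}.$$
On a suitable smaller ball these are analytic functions of $z$, and the $w_i$ are algebraically independent. Since $z_i=f_i(w_i)$, the field $\mathbb C(w)$ contains $\mathbb C(z)$ and is closed under the $\partial_i$. Lemma 3.4 therefore applies with $K=\mathbb C(w)$.

**Theorem 4.4.** *Suppose that the divergence is analytic, $n\ge2D+4$, and a $D$-program solves (1) for one fixed $c$. Then $\deg\phi\le D$. If the program uses only arithmetic and comparisons, then $\deg\phi=1$.*

*Proof.* By Proposition 4.1 and Lemmas 3.5 and 4.2, either $\psi=f$ is a polynomial or $\psi(t)=f(e^{\lambda t})$ with coprime exponents. The derivatives of $\psi$ span a space of dimension $r(f)$. Hence $r(f)\le D+1$ and $2r(f)\le n-1$. Lemma 4.3 now applies to (4), unless we are in (L) and $C=na_0$, where $a_0$ is the constant term of $f$.

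In that exceptional case we pass to a facet. Reflecting $u\mapsto-u$ if necessary, assume that $c'=(c_1,\dots,c_{n-1})$ is not constant. Its mean $\bar c$ exceeds the mean $a_0$ of $c$. The value $b=\phi'(c_n)$ is finite. Otherwise $\psi(t)\to c_n$ as $t\to-\infty$, which forces $\lambda$ to be real and $c_n=a_0$.

Choose $\gamma_0<0$ with $\phi'(\bar c)-\gamma_0\in J$, and fix $z_n$ with $b-\theta_n>\gamma_0$. Let $\theta_1,\dots,\theta_{n-1}$ vary near $\phi'(\bar c)-\gamma_0$. Their pooling equation with total $(n-1)\bar c$ has a root $\gamma$ near $\gamma_0$, and gives a point of $\mathcal{PH}(c')$ near its center. Append $x_n=c_n$. Then
$$\langle y,x'-x\rangle=(b-\theta_n-\gamma)(x'_n-c_n)\ge0,$$
so $x$ is the projection. Lemma 4.3 applies to this equation in $n-1$ variables, because $\bar c\ne a_0$.

In all cases, then, the program outputs $x_1\in K(s)$, where $K=\mathbb C(w)$ and $s$ has degree $\delta$ and group $\mathfrak S_\delta$ over $K$. Suppose $\delta\ge2$. If $x_1$ were in $K$, then $f(w_1+T)-x_1$ or $f(w_1T)-x_1$ would vanish at $s$, and so be proportional to $G$. In (P), the two leading coefficients would give $\sum_iw_i=nw_1$. In (L), two distinct nonzero exponents $k,l$ would give $\sum_i(w_i/w_1)^k=\sum_i(w_i/w_1)^l$. Both identities are false.

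Since $\mathfrak S_{\delta-1}$ is maximal in $\mathfrak S_\delta$, we get $K(x_1)=K(s)$. Lemmas 3.3 and 3.4 give $\delta\le D$. An arithmetic program has $x_1\in\mathbb C(z)\subseteq K$ on some ball, which forces $\delta=1$. ∎

Some lower bound on $n$ is needed. For the log barrier, a pool of $k$ indices gives an equation of degree at most $k$, so a $D$-program exists for $n\le D$. We do not claim that $2D+4$ is the least threshold.

## 5 `MergeAndPool` for Divergences of Bounded Degree

We check that `MergeAndPool` extends to every $\phi$ of degree at most $D$. This needs care because $\psi$ may have several pieces and $J$ need not be all of $\mathbb R$. For the analysis only, number the indices so that $z_1\ge\dots\ge z_n$.

Call an interval $S$ of indices *solved* by $y\in[-\infty,\infty]^S$ if:

- $y$ is nondecreasing, and $x_i=\psi(\theta_i+y_i)$ is defined and nonincreasing;
- the partial sums of $x_i-c_i$ along $S$ are nonpositive, and vanish at the end of $S$ and at every $k$ with $y_k<y_{k+1}$.

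If $[n]$ is solved by a finite $y$, then $x\in\mathcal{PH}(c)$. Moreover (3) holds, because every term in
$$\langle y,x'-x\rangle=\sum_{k<n}(y_k-y_{k+1})\sum_{i\le k}(x'_i-x_i)$$
is nonnegative.

**Algorithm 1** `Merge`

```
Input: adjacent solved intervals S1 < S2, with their y and x
α ← min of y on S2,  β ← max of y on S1
if β ≤ α then return y
Let y_i(γ) = min(y_i, γ) on S1 and max(y_i, γ) on S2
Find the root γ in (α, β) of h(γ) = Σ_i [ψ(θ_i + y_i(γ)) − x_i]
return y(γ)
```

**Lemma 5.1.** *`Merge` solves $S_1\cup S_2$. If $\deg\phi\le D$, a $D$-program performs it in $O(|S_1|+|S_2|)$ time, without knowing the order within $S_1$ or $S_2$.*

*Proof.* The last $x_i$ of $S_1$ is at least its $c_i$, and the first $x_i$ of $S_2$ is at most its $c_i$. This settles the case $\beta\le\alpha$.

Otherwise let $\gamma\in[\alpha,\beta]$. The sequence $y(\gamma)$ is nondecreasing and equals $\gamma$ at the two indices where the intervals meet. The sequence $\theta_i+y_i(\gamma)$ is nonincreasing on each interval, being a minimum or maximum of nonincreasing sequences. It is therefore nonincreasing throughout. Its first term has not risen and its last has not fallen, so $\psi$ is defined and finite at all its terms.

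The function $h$ is continuous and strictly increasing, with $h(\alpha)<0<h(\beta)$. So it has a finite root. At the root the total of $x$ is unchanged, while $x$ has weakly fallen on $S_1$ and weakly risen on $S_2$. The partial sums thus stay nonpositive. A strict increase of $y(\gamma)$ within $S_1$ was already a strict increase of $y$, and nothing before it has changed. Its partial sum is still zero. The same argument with suffixes applies to $S_2$.

For the running time, the space $V$ of Definition 2.1 contains the constants and is invariant under translation. Each term of $h$ therefore has $O(1)$ breakpoints and belongs to $V$ between them. Keep a bracket for the root, and add each term with no breakpoint inside the bracket to a single accumulated element of $V$. Evaluating $h$ at the median remaining breakpoint halves the number of breakpoints, at a cost proportional to that number. The total cost is linear.

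One equation in $V$ remains. It is polynomial of degree at most $D$ in $\gamma$, or in $e^{\lambda\gamma}$ if $\lambda$ is real. If $\lambda$ is imaginary, it is trigonometric of order at most $D/2$. The bracket is then shorter than a period, because $h$ is strictly increasing. With $\gamma_0$ its midpoint, the equation has degree at most $D$ in $\tan(|\lambda|(\gamma-\gamma_0)/2)$. ∎

The substitutions in the last paragraph also evaluate $\phi'$ in constant time.

**Theorem 5.2.** *If $\deg\phi\le D$, a $D$-program with input $(c,z)$ solves (1) in $O(n\log d)$ time.*

*Proof.* Split the indices by their rank in $z$ into the $d$ intervals on which $c$ is constant. Recursive selection does this in $O(n\log d)$ time (Lim and Wright, 2016, Lemma 5.7). Each interval is solved by $y_i=\phi'(c_i)-\theta_i$. Merge adjacent pairs for $\lceil\log_2d\rceil$ rounds, each of cost $O(n)$. The value $+\infty$ can occur only in the first interval and $-\infty$ only in the last, and each disappears when its interval is first merged. ∎

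**Corollary 5.3.** *For an analytic divergence, the following are equivalent: (a) it has the incremental `PoolV` property; (b) $\deg\phi=1$; (c) arithmetic and comparisons suffice to solve (1) for some $c$ with $n\ge12$.*

*Proof.* Under (b), $x_i=z_i+ay_i$ or $x_i-a_0=e^{\lambda y_i}(z_i-a_0)$. Summing over a pool gives (a). Running the algorithm on the numbers $y_i$ or $e^{\lambda y_i}$ gives (c). Theorem 4.4 shows that (c) implies (b).

Under (a), the function $\gamma\mapsto\psi(\theta_1+\gamma)+\psi(\theta_2+\gamma)$ near $0$ depends only on $z_1+z_2$, since its inverse does. So does its derivative $v(z_1)+v(z_2)$ at $0$, where $v=\psi'\circ\phi'$. The continuous function $v$ thus satisfies Jensen's equation and is affine. Hence $\psi'=a+b\psi$, which gives (b). ∎

## 6 Handling Piecewise Analytic Divergences

The last row of Table 1 has two pieces that are each solvable. The difficulty is that one pool can meet both.

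**Theorem 6.1.** *Let $D\ge4$. For a piecewise analytic divergence, the following are equivalent.*

1. *For every $n$, some $D$-program with input $(c,z)$ solves (1).*
2. *$\deg\phi\le D$.*
3. *One $D$-program solves (1) for all $n$, $c$ and $z$ in $O(n\log d)$ time.*

*For an analytic divergence, these are also equivalent to the existence of a $D$-program for a single $c$ with $n\ge2D+4$.*

*Proof.* In view of Theorems 4.4 and 5.2, it remains to show that 1 implies 2. Apply Theorem 4.4 with $I$ restricted to each analytic piece. Each piece has degree at most $D$, so a $D$-program evaluates $\phi'$. Wherever (4) gives the projection, a $D$-program therefore computes $\gamma=\phi'(x_1)-\theta_1$.

Choose a nonconstant $z^0$ with at least $2D$ entries in the interior of each piece. If there are polynomial pieces, choose the numbers of entries so that the leading coefficients of those of highest degree do not cancel in
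$$F(\gamma)=\sum_i\psi(\theta_i^0+\gamma).$$
Choose the entries generically, so that no nonzero frequency of any piece cancels either. Dilating $z^0$ slightly about its mean and sorting gives a vector $c\in I^n$ with $z^0$ in the relative interior of $\mathcal{PH}(c)$.

First fix $z=z^0$ and add a small variable constant to all entries of $c$. As in Lemma 3.1, the projection is given by (4), so we compute $F^{-1}(C)$ on an interval of values of $C$. Apply Lemmas 3.3 and 4.2 with $C$ as the only variable. They show that $F$ is a polynomial, or a Laurent polynomial in one exponential. Since nothing cancelled, the pieces are all polynomials, or all Laurent polynomials in a common $e^{\lambda t}$. In the latter case take $\lambda$ to generate their frequencies.

Now fix $C$ in that interval, avoiding the one value excluded in (L), and let $z$ vary near $z^0$. The root $s=\gamma$ or $s=e^{\lambda\gamma}$ lies in a $D$-tower on some ball. By Lemma 4.3 its group over $\mathbb C(w)$ is $\mathfrak S_\delta$, where $\delta$ is the degree of a space (2) containing all the pieces. Lemma 3.4 gives $\delta\le D$. ∎

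## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 3.3

Follow the program while shrinking a ball of inputs. We maintain that all inputs in the ball have taken the same path, and that all stored values are analytic and lie in a tower.

- *Arithmetic* preserves this.
- *A comparison* tests an analytic function. It is either identically zero or of constant nonzero sign on a smaller ball.
- *For root finding*, discard identically zero leading coefficients and take the square-free part over the field of quotients of real analytic functions. Shrink to avoid the zeros of its discriminant, the leading coefficient and all denominators. The real roots are then analytic and constant in number and order. Each is a step of type 1.
- *For $g(f)$* with $g$ expressible by quadratures, we may assume that $f$ is not constant. Shrink until $f$ maps into an interval on which $g$ lies in a tower. By the chain rule, composing its generators with $f$ gives steps of types 2 and 3.

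Choose each ball with closure inside its predecessor. If the process did not stop, a point common to all the balls would be an input on which the program never halts. ∎

### A.2 Proof of Lemma 3.4

Suppose $m>D\ge4$. Adjoin the generators of the tower to $K$ one at a time. We show that the Galois group always contains the alternating group $\mathfrak A_m$. Let $K'$ be the current field and $\eta$ the next generator.

If $\eta$ is transcendental over $K'$, the group is unchanged. Otherwise let $e$ be its degree.

- In type 1, the group passes to a subgroup of index at most $D$. The simple group $\mathfrak A_m$ has no proper subgroup of index below $m$.
- In type 2, $\partial_i\operatorname{Tr}\eta=e\,\partial_i\eta$. So $\eta-\operatorname{Tr}\eta/e$ is constant and $\eta\in K'$.
- In type 3, $\partial_i\mathrm N\eta/\mathrm N\eta=e\,\partial_i\eta/\eta$. So $\eta^e/\mathrm N\eta$ is constant and $K'(\eta)/K'$ is cyclic. The group passes to a normal subgroup with cyclic quotient, which contains the perfect group $\mathfrak A_m$.

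The polynomial thus stays irreducible over a field containing its root $\xi$, a contradiction. ∎

### A.3 Proof of Proposition 4.1

Put $m=D+1$, so that $n\ge2m+2$. Suppose that $\psi',\dots,\psi^{(m+1)}$ are linearly independent.

**Step 1: a polynomial vector field.** By Lemma 3.5, $Q(\psi,\dots,\psi^{(r)})=0$ for some nonzero polynomial $Q$. Take $r$ minimal, so $r\ge1$, and then take the degree in the last variable minimal. Let $Q_r$ be the derivative of $Q$ in that variable. The function $H=\psi'\,Q_r(\psi,\dots,\psi^{(r)})$ is not identically zero. On $J^\circ=\{H\ne0\}$ put
$$a(t)=(\psi,\psi',\dots,\psi^{(r)},1/H).$$
Differentiating $Q=0$ shows that $a'=X(a)$ for a polynomial vector field $X$ on $\mathbb C^{r+2}$.

For $q\in\mathbb C^{r+2}$, let $\psi_q(t)$ be the first coordinate of the solution starting at $q$. It is jointly holomorphic in $q$ and small $t$. The derivatives $u_k(q)=\psi_q^{(k)}(0)$ are polynomials in $q$, and $\psi_{a(s)}(t)=\psi(s+t)$. Because of the coordinate $1/H$, the function $u_1$ has no zero on the Zariski closure of $a(J^\circ)$.

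**Step 2: a root of multiplicity $m$.** Fix disjoint sets $N_1,N_2\subseteq[n]$ of size $m+1$. Choose $z^0$ in the relative interior of $\mathcal{PH}(c)$ with all $\theta^0_i\in J^\circ$ and
$$\det\big[\psi^{(k)}(\theta_i^0)\big]_{1\le k\le m+1,\ i\in N_j}\ne0\qquad(j=1,2).\tag{5}$$
This is possible because each determinant is a nonzero analytic function, and the coordinates in $N_j$ vary freely on the relative interior.

On a small ball $B_0$ about $z^0$, the projection is given by (4), and
$$p(z)=\big((a(\theta_i+\gamma))_{i\le n},\ (a(\theta_i))_{i\le n}\big)$$
is analytic. Let $Z$ be the complex Zariski closure of $p(B_0)$. It is irreducible, since analytic functions on $B_0$ form an integral domain. Write its points as $(q,\tilde q)$, with $q=(q_1,\dots,q_n)$. They all satisfy $\sum_iu_0(q_i)=C$.

Let the coordinates in $N_j$ vary in a small ball about their values in $z^0$, keeping their sum fixed. Let $Z_j$ be the Zariski closure of the resulting points $(a(\theta_i))_{i\in N_j}$. It too is irreducible. These variations keep $\gamma=0$. Hence $(q,q)\in Z$ whenever $q_{N_1}\in Z_1$, $q_{N_2}\in Z_2$, and $q_i=a(\theta_i^0)$ for the remaining $i$.

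By (5) and the inverse function theorem, the image of
$$\sigma_j:Z_j\to\mathbb C^m,\qquad\sigma_j=\Big(\sum_{i\in N_j}u_k(q_i)\Big)_{k=1}^m,$$
contains an open subset of $\mathbb R^m$. So $\sigma_j$ is dominant. It remains dominant on the dense open subset where $\det[u_k(q_i)]_{1\le k\le m+1,\,i\in N_j}\ne0$. By Chevalley's theorem, the image of that subset contains a nonempty Zariski-open set $O_j$.

Any two nonempty Zariski-open subsets of $\mathbb C^m$ meet, so $O_1+O_2=\mathbb C^m$. We can therefore choose $p^0=(q^0,q^0)\in Z$ with
$$\sum_{i=1}^nu_k(q_i^0)=\begin{cases}0,&1\le k<m,\\1,&k=m,\end{cases}\qquad\operatorname{rank}\big[u_k(q_i^0)\big]_{1\le k\le m,\ i\le n}=m.\tag{6}$$

**Step 3: the Galois group near $p^0$.** Put
$$F_q(g,\tau)=\sum_i\psi_{q_i}(g+\tau_i)-C.$$
By (6), $F_{q^0}(g,0)$ vanishes to order exactly $m$ at $g=0$. Weierstrass preparation gives $F=UW$ for $|g|<\epsilon$, for $\tau$ in a polydisc $\Pi$ of radius below $\epsilon$, and for $q$ near $q^0$. Here $U$ has no zeros, and $W$ is monic of degree $m$ in $g$ with all roots in $|g|<\epsilon$. Since $u_1(q_i^0)\ne0$, we may also assume that each $\psi_{q_i}$ is injective on $|t|<2\epsilon$.

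At $(\tau,q)=(0,q^0)$ we have $W=g^m$, and therefore
$$\partial W/\partial\tau_i\equiv U^{-1}\psi'_{q_i^0}(g)\pmod{g^m}.$$
By the rank condition in (6), these classes span $\mathbb C[g]/(g^m)$. So for every $q$ near $q^0$, the implicit function theorem gives a holomorphic right inverse, defined near $0\in\mathbb C^m$, of the map from $\tau$ to the lower coefficients of $W$.

The general monic polynomial of degree $m$ has monodromy $\mathfrak S_m$ in every neighborhood of $g^m$. Lifting loops by the right inverse shows that $W$ has monodromy $\mathfrak S_m$ over $\Pi$.

As $g$ runs over the roots, the values $\psi_{q_1}(g+\tau_1)$ are distinct whenever the roots are, and their elementary symmetric functions are holomorphic on $\Pi$. They are thus the roots of a polynomial $R_q$ of degree $m$, with Galois group $\mathfrak S_m$ over the field $\mathcal M$ of meromorphic functions on $\Pi$.

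**Step 4: moving the tower.** Let $k_0\subset\mathbb C$ be a countable algebraically closed field over which $X$, $Z$ and $C$ are defined. Call a point of $Z$ *generic* if every polynomial over $k_0$ that vanishes there vanishes on $Z$. Proper subvarieties of $Z$ are nowhere dense in the Euclidean topology, so generic points are dense by Baire's theorem. Any two generic points generate isomorphic countable extensions of $k_0$. One is therefore mapped to the other by an automorphism of $\mathbb C$ fixing $k_0$.

By Lemma 3.3, $x_1$ lies in a $D$-tower on a ball $B\subseteq B_0$. Write $x_1$, and each coefficient in the relations defining the tower, as a quotient of polynomials in $z$ and the relevant generators. Choose $z^*\in B$ such that:

- $p(z^*)$ is generic;
- none of these denominators vanishes at $z^*$;
- each generator of type 1 is a simple root of its minimal polynomial at $z^*$.

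Only countably many proper analytic subsets of $B$ are excluded. Choose a generic $p'=(q',\tilde q')$ close enough to $p^0$ for Step 3 to apply to both $q'$ and $\tilde q'$. Let $\pi$ be an automorphism of $\mathbb C$ over $k_0$ with $\pi p(z^*)=p'$.

Let $\pi$ act on the coefficients of power series in $\zeta=z-z^*$. This action respects sums, products, derivatives and composition, and preserves nonvanishing at $0$. The images of the generators therefore satisfy relations of the same three types.

These images also converge, by induction along the tower. In type 1 this follows from the implicit function theorem. In type 2 the series has convergent partial derivatives, and in type 3 its logarithm does. Hence $\pi x_1$ is an analytic germ lying in a $D$-tower over $\mathbb C(\zeta)$.

To identify this germ, consider the system
$$\psi_{\tilde q_i}(\tau_i)-u_0(\tilde q_i)=\zeta_i\quad(i\le n),\qquad F_q(g,\tau)=0,\qquad\xi=\psi_{q_1}(g+\tau_1).\tag{7}$$
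At $(q,\tilde q)=p(z^*)$ we have $u_1(\tilde q_i)\ne0$ and $\sum_iu_1(q_i)\ne0$. So (7) has a unique formal solution with $\tau(0)=0$ and $g(0)=0$. It is $\tau_i=\theta_i-\theta_i^*$, $g=\gamma-\gamma(z^*)$, $\xi=x_1$.

The nonvanishing conditions are preserved by $\pi$, and $\pi\psi_{q_i}=\psi_{\pi q_i}$. Thus $\pi x_1$ is the $\xi$ of the unique solution at $p'$, and so is a root of $R_{q'}$.

At $p'$, the first equations of (7) make $\zeta$ a coordinate system on all of $\Pi$. So $\mathcal M$ contains $\mathbb C(\zeta)$ and is closed under $\partial/\partial\zeta_i$. Lemma 3.4 gives $m\le D$, a contradiction. ∎

### A.4 Proof of Lemma 4.2

Write $f=\sum_\mu P_\mu(t)e^{\mu t}$ with all $P_\mu\ne0$. Let $\lambda_1,\dots,\lambda_\rho$ be a $\mathbb Z$-basis of the group generated by the $\mu$. Adjoin $Y_j=e^{\lambda_j\theta}$ to the tower. The functions $\theta,Y_1,\dots,Y_\rho$ are algebraically independent over $\mathbb C$.

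If the conclusion fails, one of two cases occurs.

- **(A)** $\rho\ge1$ and some $P_\mu$ is not constant. Put $E=\mathbb C(\theta,Y_1,\dots,Y_\rho)$.
- **(B)** $\rho\ge2$ and all $P_\mu$ are constant. Put $E=\mathbb C(Y_1,\dots,Y_\rho)$.

The field $E$ has transcendence degree at least two and consists of functions of $z_n$ alone. It is therefore not algebraic over $\mathbb C(z)$. Let $K\subset K(\eta)$ be the step at which it first becomes algebraic. Then $\eta$ is transcendental over $K$, so it has type 2 or 3. The compositum $L=K(\eta)E$ is a function field of one variable over $K$.

Let $\mathfrak d$ be the derivation of $L$ over $K$ with $\mathfrak d\eta=1$ in type 2 and $\mathfrak d\eta=\eta$ in type 3. Its kernel consists of the elements algebraic over $K$. It commutes with each $\partial_i$, as one checks on $K$ and on $\eta$.

Apply $\mathfrak d$ to $\partial_iY_j/Y_j=\lambda_j\partial_i\theta$ in (A), and to $\lambda_1\partial_iY_j/Y_j=\lambda_j\partial_iY_1/Y_1$ in (B). Commutation shows that
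$$\kappa_j=\frac{\mathfrak dY_j}{Y_j}-\lambda_j\mathfrak d\theta\ \text{ in (A)},\qquad\kappa_j=\lambda_1\frac{\mathfrak dY_j}{Y_j}-\lambda_j\frac{\mathfrak dY_1}{Y_1}\ \text{ in (B)}$$
has zero partial derivatives, so $\kappa_j\in\mathbb C$.

Let $\omega=\mathrm d\eta$ in type 2 and $\omega=\mathrm d\eta/\eta$ in type 3. Then $\mathrm dv=(\mathfrak dv)\omega$ for differentials of $L/K$. Multiply the displayed identities by $\omega$ and take residues over the algebraic closure of $K$. At every place,
$$\operatorname{ord}Y_j=\kappa_j\operatorname{res}\omega\ \text{ in (A)},\qquad\lambda_1\operatorname{ord}Y_j-\lambda_j\operatorname{ord}Y_1=\kappa_j\operatorname{res}\omega\ \text{ in (B)}.$$
Here $\operatorname{res}\omega$ is $0$ in type 2 and $\operatorname{ord}\eta$ in type 3.

Since the $\lambda_j$ are independent over $\mathbb Q$, the divisor of $Y_j$ is a rational multiple $r_j$ of the divisor of $\eta$, with $r_j=0$ in type 2. An element with trivial divisor is algebraic over $K$, so $\mathfrak dY_j=r_jY_j$. In case (A) with type 3 we also have $r_j=\kappa_j$, and hence $\mathfrak d\theta=0$.

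Extend $\lambda_j\mapsto r_j$ additively to $\mu\mapsto r_\mu$. Applying $\mathfrak d$ to $f(\theta)=z_n\in K$ gives
$$\sum_\mu\big(P_\mu'(\theta)\,\mathfrak d\theta+r_\mu P_\mu(\theta)\big)e^{\mu\theta}=0,$$
where the first term is absent in (B).

In (B), and in (A) with type 3, this forces every $r_\mu$, and hence every $r_j$, to vanish. In (A) with type 2, the $r_j$ already vanish, and it forces $\mathfrak d\theta=0$. In all cases $\mathfrak d$ annihilates $E$. So $E$ is algebraic over $K$, contrary to the choice of the step. ∎

### A.5 Proof of Lemma 4.3

We use the one-variable case of Esterov (2019, Theorem 1.5). It states that if the differences of a finite set $\mathcal A\subset\mathbb Z$ generate $\mathbb Z$, then the nonzero roots of the general Laurent polynomial with exponents $\mathcal A$ have monodromy group $\mathfrak S_{\max\mathcal A-\min\mathcal A}$. By homogeneity, this remains true when one coefficient is fixed at a nonzero value.

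One coefficient of $G$ is a nonzero constant: the leading one in (P), and the constant term in (L). Let $A(w)\in\mathbb C^\rho$ list the others. By the cited theorem, finitely many loops in some closed ball $\mathcal B\subset\mathbb C^\rho$ generate $\mathfrak S_\delta$. It suffices to find a continuous right inverse of $A$ on $\mathcal B$. The loops then lift to closed loops in $w$, and the Galois group contains their monodromy.

Split the indices into two sets, each containing every $f$ at least $r(f)$ times. This gives $A=A_1+A_2$ in disjoint sets of variables. Both maps are dominant, for the following reason. The power sums $p_k=\sum_iw_i^k$ in at least $r$ variables, for $r$ distinct nonzero integers $k$, are algebraically independent, since their Jacobian has a nonzero generalized Vandermonde minor.

- In (L), the copies of $f=\sum_ka_kT^k$ contribute $a_kp_k$ to the coefficient of $T^k$, and every nonzero exponent of $G$ occurs in some $f$.
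- In (P), the copies of an $f$ of degree $\delta$ contribute $\sum_kp_kf^{(k)}(T)/k!$, and $f',\dots,f^{(\delta)}$ span the polynomials of degree below $\delta$.

Restrict $A_1$ to a $\rho$-dimensional affine subspace on which it is still dominant. It is then a finite covering over the complement of an algebraic hypersurface.

The translate $\mathcal B-b$ misses that hypersurface for all $b$ in a nonempty open set: go far out in a direction where the leading form of its equation is nonzero. Choose such a $b$ in the dense image of $A_2$, and fix the second set of variables at a preimage. The covering has a section over the simply connected set $\mathcal B-b$, and this gives the required right inverse. ∎
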